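# ON THE DISTANCE OF WEIGHTED CENTERS TO THE CENTRAL PATH IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A $W$-center of a semidefinite program, in the sense of Sturm and Zhang, is a feasible pair $(X,Z)$ for which $XZ$ has the eigenvalues of $W^2$. Such pairs exist under the primal-dual Slater condition, but they are not unique. We ask how close to the central path one of them can be chosen. If the eigenvalues of $W^2$ differ from their mean $\mu$ by at most $\epsilon\mu$, with $\epsilon\le 10^{-5}$, then there are $W$-centers within a factor $1\pm150\epsilon$ of the $\mu$-center, whatever the matrix order $n$. Moreover, the $\mu$-center is a convex combination of them. Both properties can fail when $W$ has condition number 4: for all large even $n$, we give a problem in which every $W$-center is a factor of order $n$ away from the entire central path. For problems with $O(n)$ constraints, the factor can be bounded in terms of the condition number alone.

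**Key words.** semidefinite programming, weighted center, central path, concentration of measure.

## 1. Introduction

In linear programming, a positive vector $w$ determines exactly one feasible pair with $x_iz_i=w_i$ for all $i$. Target-following methods are built on this fact, see Jansen et al. [5]. The pair need not be close to the central path. Even if all weights agree to within one percent, some of its coordinates may differ from those of any central pair by a factor of order $n$.

For semidefinite programming, Sturm and Zhang [12] defined weighted centers by prescribing the eigenvalues of $XZ$. They proved that all positive eigenvalues can be attained, and they observed that the resulting centers are not unique. Other definitions avoid this ambiguity. Monteiro and Pang [10] prescribe the matrix $XZ+ZX$, and the associated paths were recently studied by Mohammad-Nezhad, Sampourmahani and Terlaky [9]. Chua [3, 4] obtained unique centers from barriers that weight the leading principal minors.

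In this paper, we treat the nonuniqueness as a resource, and ask whether it can be used to stay near the central path. Let $\mu=\operatorname{tr}W^2/n$. Two estimates are standard, and both apply to every $W$-center. If $W^2/\mu-I$ is small in the *Frobenius* norm, then self-concordance [11] places the center within a constant factor of the $\mu$-center. If only the condition number $\kappa$ of $W$ is bounded, then a trace argument gives a factor $O(n)$. We are not aware of earlier work on the nearest $W$-center.

Under the primal-dual Slater condition, we prove the following.

- If $W^2/\mu-I$ has *spectral* norm $\epsilon\le10^{-5}$, then there are $W$-centers within a factor $1\pm150\epsilon$ of the $\mu$-center, and their convex hull contains the $\mu$-center (Theorem 4.1). The Frobenius norm may be as large as $\epsilon\sqrt n$ here.
- For all large even $n$, there are a problem and a weight with $\kappa=4$ for which every $W$-center is a factor $\Omega(n)$ away from every central pair (Theorem 5.1).
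- If there are $m$ constraints, then for any $W$ some $W$-center is within a factor $C(\kappa)(1+m/n)\log(2+m/n)$ of the $\mu$-center (Theorem 6.1).

Thus the worst-case factor changes from bounded to linear in $n$ between two absolute values of $\kappa$.

After linearization, the first result asks for a matrix with given eigenvalues whose projection on a given subspace has small spectral norm. This resembles the Komlós problem, recently settled by Guo, Fang and Lu (see the account in [2]), and the matrix Spencer problem [1]. Since we may rotate the matrix, our linearized problem is much easier than these. It yields to concentration and nets, as in Milman's proof of Dvoretzky's theorem [8]. The difficulty is to solve the nonlinear equation exactly. The third result uses Chua's barrier.

Section 2 states the problem and collects some tools. In Section 3 we estimate the nonlinear terms. The three results are proved in Sections 4, 5 and 6, and Section 7 discusses their scope.

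**Notation.** The space of real symmetric matrices of order $n\ge2$ is $\mathcal S$, and $\mathcal S_0$ is its subspace of matrices with trace zero. We write $X\bullet Y=\operatorname{tr}X^{\mathrm T}Y$ and $[X,Y]=XY-YX$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Expectation and standard deviation are denoted by $\mathbb E$ and $\operatorname{sd}$.

A scalar function $\phi$ acts on $X\in\mathcal S$ through its eigenvalues. If $\phi$ is 1-Lipschitz, then
$$\|\phi(X)-\phi(Y)\|_F\le\|X-Y\|_F. \tag{1}$$
Indeed, if $(a_i,u_i)$ and $(b_j,v_j)$ are the orthonormal eigenpairs of $X$ and $Y$, then the square of the left side is $\sum_{i,j}(\phi(a_i)-\phi(b_j))^2(u_i^{\mathrm T}v_j)^2$.

## 2. Weighted centers and their distance to the central path

### 2.1. Problem statement

Let $C_1,C_2\in\mathcal S$, and let $\mathcal A$ be a subspace of $\mathcal S$. A primal-dual pair $(X,Z)$ is feasible if
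$$X-C_1\in\mathcal A,\qquad Z-C_2\in\mathcal A^\perp,\qquad X\succeq0,\quad Z\succeq0.$$
The semidefinite program consists in minimizing the duality gap $X\bullet Z$ over such pairs. The following is assumed throughout.

**Assumption 1.** *Some feasible pair is positive definite.*

For each $\nu>0$ there is then a unique feasible pair with $X(\nu)Z(\nu)=\nu I$, the $\nu$-center [6]. These pairs form the central path.

Let $W\succ0$. A *$W$-center* is a feasible pair for which $XZ$ has the same eigenvalues as $W^2$, with multiplicities. We put
$$\mu=\frac{\operatorname{tr}W^2}{n},\qquad \kappa=\frac{\lambda_{\max}(W)}{\lambda_{\min}(W)},\qquad \epsilon=\Big\|\frac{W^2}{\mu}-I\Big\|\le\kappa^2-1 .$$
For a positive definite pair, let $r_\nu(X,Z)$ be the least $r\ge1$ such that
$$r^{-1}X(\nu)\preceq X\preceq rX(\nu),\qquad r^{-1}Z(\nu)\preceq Z\preceq rZ(\nu).$$
Our subject is the quantity
$$r(W)=\inf\{r_\nu(X,Z)\mid \nu>0,\ (X,Z)\text{ is a $W$-center}\}.$$

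### 2.2. Normalization and elementary bounds

Apply the transformation
$$X\to X(\mu)^{-1/2}XX(\mu)^{-1/2},\qquad Z\to\mu^{-1}X(\mu)^{1/2}ZX(\mu)^{1/2}.$$
It gives a problem of the same form, divides the eigenvalues of $XZ$ by $\mu$, and preserves the semidefinite order. In the proofs of upper bounds, we may therefore assume that $\mu=1$ and $X(1)=Z(1)=I$.

Let $P$ be the orthogonal projection of $\mathcal S$ on $\mathcal A$. The solutions of the linear constraints are then
$$X=I+D_X,\quad Z=I+D_Z,\qquad D_X=PU,\quad D_Z=U-PU\qquad(U\in\mathcal S). \tag{2}$$
Since $D_X\bullet D_Z=0$, we have $X\bullet Z=n+\operatorname{tr}U$. Hence every $W$-center satisfies
$$U\in\mathcal S_0,\qquad \operatorname{tr}X+\operatorname{tr}Z=2n. \tag{3}$$
The eigenvalues of $W^2$ now lie in $[\kappa^{-2},\kappa^2]$, so that also
$$\kappa^{-2}X^{-1}\preceq Z\preceq\kappa^2X^{-1}. \tag{4}$$

**Lemma 2.1.** *Every $W$-center satisfies $r_\mu(X,Z)\le2n\kappa^2$, and $r_\nu(X,Z)\ge\sqrt\kappa$ for all $\nu>0$.*

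**Proof:** By (3), $X,Z\preceq2nI$, and (4) then gives $X,Z\succeq(2n\kappa^2)^{-1}I$. If $r=r_\nu(X,Z)$, the eigenvalues of $XZ$ lie in $[\nu/r^2,\nu r^2]$. Therefore $\kappa^2\le r^4$. □

For an individual center, the order $n$ cannot be improved for any fixed $\kappa>1$.

**Example 2.1.** Consider the linear program of minimizing $cd\,\xi$, with the $d+1$ nonnegative slacks $x_1=\dots=x_d=\xi$ and $x_0=\xi-1$. The dual constraint is $z_0+\dots+z_d=cd$. If all products $x_iz_i$ equal $w$, then $z_0=d(c-w/\xi)$. From $z_0>0$ and $\xi>1$ we get
$$x_0>w/c-1,\qquad z_0>d(c-w).$$

Let $0<\eta\le1/4$. Take two independent copies, the first with $(c,w)=(1+\eta,1)$ and the second with $(c,w)=(1+3\eta,1+4\eta)$. The weighted center has $x_0<1/(\eta d)$ in the first copy and $z_0<4/\eta$ in the second. A $\nu$-center has $x_0>\eta/2$ in the first copy if $\nu\ge1+2\eta$, and $z_0>\eta d$ in the second copy otherwise.

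Write this as a semidefinite program of order $2d+2$, with $X$ constrained to be diagonal. The central path is unchanged. We obtain a $W$-center with $\kappa^2=1+4\eta$ and $r_\nu\ge\eta^2d/4$ for all $\nu$.

### 2.3. Random rotations

Let $Q$ be uniformly distributed on $SO(n)$. For a real function $f$ that is $\ell$-Lipschitz in the Frobenius norm, let $|\nabla f|(Q)$ denote its local Lipschitz constant at $Q$. Then
$$\operatorname{sd}(f)^2\le\frac{12}{n}\,\mathbb E|\nabla f|^2,\qquad \operatorname{Prob}(|f-\mathbb Ef|\ge t)\le2\exp\Big(-\frac{nt^2}{24\ell^2}\Big). \tag{5}$$
These are the usual consequences of the logarithmic Sobolev inequality on $SO(n)$. Its constant is at most $4/(n-2)$ for $n\ge3$, see [7, Chapter 5], and it is 2 on the circle $SO(2)$.

We may take $W$ diagonal. With $\mu=1$, define
$$\Omega=W^2-I\in\mathcal S_0,\qquad M=Q\Omega Q^{\mathrm T},\qquad s=\|\Omega\|_F/\sqrt n .$$
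Then $\|M\|=\epsilon$ and $s\le\epsilon\le s\sqrt n$. The map $Q\mapsto M$ is $2\epsilon$-Lipschitz. Invariance gives $\mathbb EM=0$ and $\mathbb EM^2=s^2I$.

Since $SO(n)$ acts irreducibly on $\mathcal S_0$, the covariance of $M$ is a multiple of the identity on $\mathcal S_0$:
$$\mathbb E\,M_{ij}M_{kl}=\frac{2ns^2}{n^2+n-2}\Big(\frac{\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}2-\frac{\delta_{ij}\delta_{kl}}n\Big).$$
For $B\in\mathcal S_0$ this yields $\mathbb E\,MBM=(n-2)s^2B/(n^2+n-2)$, and hence
$$\mathbb E\,[[B,M],M]=\tau B,\qquad \tau=\frac{2n^2s^2}{n^2+n-2}\ge s^2. \tag{6}$$

Finally, let $H,J$ be random symmetric matrices, and let $Y$ be a random matrix with $\|Y\|\le y$. The Cauchy-Schwarz inequality gives
$$\|\mathbb E\,HYJ\|\le y\,\|\mathbb EH^2\|^{1/2}\|\mathbb EJ^2\|^{1/2}. \tag{7}$$

## 3. Bounds on the nonlinear terms

In this section the problem is normalized, and $0<\epsilon\le10^{-5}$. We look for a random $U\in\mathcal S_0$ such that $X^{1/2}ZX^{1/2}-I$ is a rotation of $\Omega$.

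Concentration will control the fluctuations of $U$, but not its mean. An error in the mean that is small in the spectral norm can be magnified by $P$. We therefore introduce a parameter $B$ with which the mean can be corrected exactly. Let
$$\beta=\tfrac1{32},\qquad \mathcal B=\{B\in\mathcal S_0\mid\|B\|\le\beta\},$$
and for $B\in\mathcal B$ put
$$M_B=e^{K}Me^{-K},\qquad K=[B,M]/\epsilon .$$
The matrix $K$ is skew symmetric, so $M_B$ is symmetric and has the eigenvalues of $\Omega$.

**Lemma 3.1.** *For $B\in\mathcal B$, the map $Q\mapsto M_B$ is $3\epsilon$-Lipschitz. Moreover,*
$$\Big\|\mathbb EM_B-\frac\tau\epsilon B\Big\|\le\frac{s^2}{64\epsilon},\qquad \operatorname{sd}(A\bullet M_B)\le\frac{9s}{\sqrt n}\quad\text{for } A\in\mathcal S,\ \|A\|_F=1 .$$

**Proof:** We have $M_B=\sum_{j\ge0}M_j/j!$, where $M_0=M$ and $M_{j+1}=[K,M_j]$. Here $M_j$ is a signed sum of $4^j$ terms. Each term is $\epsilon^{-j}$ times a product of $j$ factors $B$ and $j+1$ factors $M$. As a function of $M$ on $\{\|M\|\le\epsilon\}$, such a term is $(j+1)\beta^j$-Lipschitz in the Frobenius norm. Since
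$$\sum_{j\ge0}\frac{(j+1)(4\beta)^j}{j!}=\frac98e^{1/8}<1.28, \tag{8}$$
the Lipschitz bound follows.

For $j\ge1$, each term has the form
$$\epsilon^{-j}B^pMYMB^q,\qquad \|Y\|\le\beta^{j-p-q}\epsilon^{j-1}. \tag{9}$$
By (7), its mean has norm at most $\beta^js^2/\epsilon$. We have $\mathbb EM_0=0$, and $\mathbb EM_1=\tau B/\epsilon$ by (6). The bound on the mean now follows from $\sum_{j\ge2}8^{-j}/j!\le1/64$.

It remains to bound the variance. A unit tangent direction at $Q$ changes $M$ at the rate $\dot M=[\Xi,M]$, where $\Xi$ is skew symmetric and $\|\Xi\|_F=1$. Thus
$$|A\bullet\dot M|\le2\|AM\|_F,\qquad \|\dot M\|_F\le2\epsilon .$$
Differentiating (9) produces $j+1$ summands. In each of them, at least one of the two displayed factors $M$ is not differentiated. The inner product of the summand with $A$ is therefore bounded in absolute value by
$$2\beta^{j-p}\|AB^pM\|_F\quad\text{or}\quad2\beta^{j-q}\|MB^qA\|_F .$$
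These bounds do not depend on $\Xi$. Since $\mathbb EM^2=s^2I$, their root mean squares are at most $2\beta^js$, and that of $2\|AM\|_F$ is $2s$. By (8), the root mean square of $|\nabla(A\bullet M_B)|$ is at most $2.56s$. Now apply (5), and note that $2.56\sqrt{12}<9$. □

Next we truncate the nonlinear part of $X^{1/2}ZX^{1/2}$. Let
$$\rho=150\epsilon,\qquad \pi(t)=\max(-\rho,\min(t,\rho)),\qquad h(t)=\sqrt{1+\pi(t)}-1.$$
The functions $\pi$ and $h$ are 1-Lipschitz, vanish at zero, and are bounded by $\rho$ in absolute value. For $U\in\mathcal S_0$, with $D_X,D_Z$ as in (2), put
$$H=h(D_X),\qquad J=\pi(D_Z).$$
Let $N(U)$ be the orthogonal projection of $HJ+JH+HJH$ on $\mathcal S_0$.

**Lemma 3.2.** *The map $N$ is $5\rho$-Lipschitz in the Frobenius norm. For $A\in\mathcal S_0$, the local Lipschitz constant of $A\bullet N$ at $U$ is at most $3(\|AH\|_F+\|AJ\|_F)$. If $\|D_X\|,\|D_Z\|\le\rho$, then the pair (2) is positive definite and*
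$$X^{1/2}ZX^{1/2}=I+U+N(U). \tag{10}$$

**Proof:** By (1), an increment $\Delta U$ causes increments $\Delta H,\Delta J$ of Frobenius norm at most $\|\Delta U\|_F$. Since $\|H\|,\|J\|\le\rho$, the map $N$ has Lipschitz constant at most $4\rho+3\rho^2\le5\rho$.

Up to terms of second order, the increment of $HJ+JH+HJH$ is
$$(\Delta H\,J+J\,\Delta H)+(H\,\Delta J+\Delta J\,H)+(\Delta H\,JH+H\,\Delta J\,H+HJ\,\Delta H).$$
Its inner product with $A$ is bounded in absolute value by
$$\big(2\|AJ\|_F+(2+3\rho)\|AH\|_F\big)\|\Delta U\|_F.$$
This gives the second assertion.

If $\|D_X\|,\|D_Z\|\le\rho<1$, then $X^{1/2}=I+H$ and $J=D_Z$. Therefore
$$X^{1/2}ZX^{1/2}=I+U+HJ+JH+HJH.$$
The last three terms together have trace $(2H+H^2)\bullet J=D_X\bullet D_Z=0$, so their sum is $N(U)$. □

We now solve the truncated equation up to a constant matrix. Fix
$$G\in\mathcal S_0,\qquad \|G\|_F\le\frac{s}{128\sqrt n}. \tag{11}$$

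**Lemma 3.3.** *For each $B\in\mathcal B$ there is a unique continuous function $U=U_B:SO(n)\to\mathcal S_0$ such that*
$$U+N(U)=M_B-E(B),\qquad E(B):=\mathbb EM_B-\mathbb EN(U)-G. \tag{12}$$
*It is $4\epsilon$-Lipschitz and has mean $G$, and $E(B)$ is continuous in $B$. Moreover,*
$$\sigma:=\max_{A\in\mathcal S,\ \|A\|_F=1}\big(\mathbb E(A\bullet U)^2\big)^{1/2}\le\frac{10s}{\sqrt n},\qquad \|\mathbb EN(U)\|\le500s^2. \tag{13}$$

**Proof:** Equation (12) says that $U$ is a fixed point of
$$U\mapsto G+M_B-N(U)-\mathbb E\big(M_B-N(U)\big).$$
In the norm $\max_Q\|U(Q)\|_F$, this map is a contraction with factor $10\rho<1$, and it depends continuously on $B$. This proves existence, uniqueness, continuity and $\mathbb EU=G$. Subtracting (12) at two points of $SO(n)$ shows that $U$ has Lipschitz constant at most $3\epsilon/(1-5\rho)\le4\epsilon$.

We will bound $\sigma$ in terms of itself. Let $y$ be a unit vector. Each of the $n$ coordinates of $D_Xy$ has the form $A\bullet U$, with a deterministic $A\in\mathcal S$ of Frobenius norm at most one. Thus $\mathbb E\|D_Xy\|^2\le n\sigma^2$, and the same holds for $D_Z$. Since $H^2\preceq D_X^2$ and $J^2\preceq D_Z^2$, we obtain
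$$\mathbb EH^2\preceq n\sigma^2I,\qquad \mathbb EJ^2\preceq n\sigma^2I. \tag{14}$$

Let $A$ attain the maximum in (13). We may take $A\in\mathcal S_0$, because $U$ has trace zero. By Lemma 3.2, the gradient with respect to $Q$ satisfies
$$|\nabla(A\bullet N(U))|\le12\epsilon(\|AH\|_F+\|AJ\|_F).$$
By (14), the right side has root mean square at most $24\epsilon\sqrt n\,\sigma$. Hence (5) gives $\operatorname{sd}(A\bullet N(U))\le84\epsilon\sigma$. Together with (11), (12) and Lemma 3.1, this yields
$$\sigma\le\frac{s}{128\sqrt n}+\frac{9s}{\sqrt n}+84\epsilon\sigma .$$
The first inequality in (13) follows.

By (7) and (14), the mean of $HJ+JH+HJH$ has norm at most $100(2+\rho)s^2$. Projection on $\mathcal S_0$ at most doubles the spectral norm, which proves the second inequality. □

The bound on $\mathbb EN(U)$ involves $s^2$ rather than $\epsilon^2$. This matters when only a few weights differ appreciably from the mean, because the correction available through $B$ is of order $s^2/\epsilon$.

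## 4. Weighted centers near the central path

We first remove the constant from (12), keeping the hypotheses of Section 3.

**Lemma 4.1.** *For each $G$ satisfying (11), there is a $B\in\mathcal B$ with $E(B)=0$.*

**Proof:** Consider the continuous map $\Phi(B)=B-(\epsilon/\tau)E(B)$ from $\mathcal B$ to $\mathcal S_0$. Use Lemmas 3.1 and 3.3, together with $\tau\ge s^2$ and $\epsilon\le s\sqrt n$, to obtain
$$\|\Phi(B)\|\le\frac{\epsilon}{s^2}\Big(\frac{s^2}{64\epsilon}+500s^2+\frac{s}{128\sqrt n}\Big)\le\frac1{64}+\frac1{200}+\frac1{128}<\beta .$$
By Brouwer's theorem, $\Phi$ has a fixed point in $\mathcal B$. □

It remains to show that the truncation is rarely active.

**Theorem 4.1.** *Suppose that Assumption 1 holds, and that $W\succ0$ satisfies $\epsilon=\|W^2/\mu-I\|\le10^{-5}$, where $\mu=\operatorname{tr}W^2/n$. Then there are $W$-centers with*
$$\begin{aligned}(1-150\epsilon)X(\mu)&\preceq X\preceq(1+150\epsilon)X(\mu),\\ (1-150\epsilon)Z(\mu)&\preceq Z\preceq(1+150\epsilon)Z(\mu).\end{aligned} \tag{15}$$
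*The convex hull of these $W$-centers contains $(X(\mu),Z(\mu))$. If $\epsilon>0$, it contains a neighborhood of this pair in the set of feasible pairs with duality gap $n\mu$.*

**Proof:** The case $\epsilon=0$ is trivial. Otherwise, normalize the problem. Let $A\in\mathcal S_0$ with $\|A\|_F=1$, and put $G=sA/(128\sqrt n)$. Choose $B$ as in Lemma 4.1, and let $U=U_B$.

Let $\mathcal G$ be the event that $\|D_X\|\le\rho$ and $\|D_Z\|\le\rho$. On $\mathcal G$, relations (10) and (12) give
$$X^{1/2}ZX^{1/2}=I+M_B .$$
The right side has the eigenvalues of $W^2$. So on $\mathcal G$ the pair (2) is a $W$-center satisfying (15).

For a unit vector $y$, the function $y^{\mathrm T}D_Xy$ is $4\epsilon$-Lipschitz in $Q$. Its mean is at most $\|G\|_F\le\epsilon$ in absolute value. By (5),
$$\operatorname{Prob}\big(|y^{\mathrm T}D_Xy|\ge75\epsilon\big)\le2\exp(-74^2n/384)\le2e^{-14n}.$$
The same bound holds for $D_Z$. The unit sphere has a $1/4$-net with at most $9^n$ points, and every $D\in\mathcal S$ satisfies $\|D\|\le2\max|y^{\mathrm T}Dy|$ over this net [13, Chapter 4]. Consequently,
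$$\operatorname{Prob}(\mathcal G^c)\le4\cdot9^ne^{-14n}\le4e^{-22}.$$
In particular, $\mathcal G$ is not empty, which proves existence.

By (13) and the Cauchy-Schwarz inequality,
$$\mathbb E\big[(A\bullet U)\mathbf 1_{\mathcal G}\big]\ge\frac{s}{128\sqrt n}-\frac{10s}{\sqrt n}\cdot2e^{-11}\ge\frac{s}{256\sqrt n}.$$
Let $\mathcal U\subset\mathcal S_0$ be the compact set of parameters $U$ in (2) that give $W$-centers satisfying (15). We have shown that
$$\max_{U\in\mathcal U}A\bullet U\ge\frac{s}{256\sqrt n}$$
for every unit $A\in\mathcal S_0$. By separation, the convex hull of $\mathcal U$ contains the ball of this radius about the origin of $\mathcal S_0$. Since (2) is an affine parametrization in which $\mathcal S_0$ corresponds to the duality gap $n$, the theorem follows. □

The theorem applies to Example 2.1 when $\eta$ is small. That problem therefore has $W$-centers within a factor $1+O(\eta)$ of the central path, besides the one at a factor $\eta^2d/4$.

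## 5. Weighted centers far from the central path

One might expect the restriction on $\epsilon$ to be an artifact of the proof. We now show that some restriction is necessary. In the example below, one slack variable responds to the many small weights. Another responds to the average weight, which is raised by a few large ones.

**Theorem 5.1.** *For every even $n\ge2\cdot10^6$, there are a problem of order $n$ satisfying Assumption 1 and a weight $W$ with $\kappa=4$ such that*
$$r(W)\ge\frac{n}{2\cdot10^6}.$$
*For this problem, the convex hull of all $W$-centers is disjoint from the central path.*

**Proof:** Write $n=2d+2$. The primal variables are a symmetric matrix $S$ of order $d$ and a scalar $\xi$. We minimize $3\operatorname{tr}S+1.11d\,\xi$ subject to
$$X=\operatorname{diag}(S+\xi I,\ S,\ x_3,\ x_4)\succeq0,\qquad x_3=\xi-1,\quad x_4=\operatorname{tr}S-1.45d .$$
Denote the diagonal blocks of $Z$ by $Z_1,Z_2,z_3,z_4$. The linear dual constraints are
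$$Z_1+Z_2+z_4I=3I,\qquad \operatorname{tr}Z_1+z_3=1.11d, \tag{16}$$
and they leave the off-diagonal blocks free. Assumption 1 holds with $S=2I$, $\xi=2$ and $Z=\operatorname{diag}(I,I,0.11d,1)$.

Let $W^2$ have the eigenvalue 32 with multiplicity $k=\lfloor d/20\rfloor$, and the eigenvalue 2 otherwise. We will separate the central path from the $W$-centers by the linear function $x_3+z_4$.

First consider a $\nu$-center. Then $Z=\nu X^{-1}$, so that
$$\nu(S+\xi I)^{-1}+\nu S^{-1}=(3-z_4)I.$$
The left side is a strictly decreasing function of the eigenvalues of $S$. Hence $S=tI$ for some $t$, and $t>1.45$. It follows that $Z_1=\zeta I$ and $Z_2=\zeta(1+\xi/t)I$, where $\zeta<1.11$ by (16). Therefore
$$z_4=3-\zeta(2+\xi/t)\ge0.78-0.77(1+x_3),$$
and in particular
$$x_3+z_4\ge\frac1{100}\quad\text{on the central path.} \tag{17}$$

Now consider any $W$-center. Then $Z=2X^{-1}+Y$ with $Y\succeq0$ of rank $k$, and $Z\preceq32X^{-1}$. Thus $x_3z_3\le32$ and $x_4z_4\le32$, and
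$$2(S+\xi I)^{-1}+2S^{-1}\preceq Z_1+Z_2\preceq3I. \tag{18}$$
Suppose that an eigenvalue $t$ of $S$ satisfied $t+\xi<2$. Then $t<1$, so $2/(t+\xi)+2/t>3$, contrary to (18). Hence $2(S+\xi I)^{-1}\preceq I$.

The matrix $Z_1$ is therefore bounded above by $I$ plus a matrix of rank at most $k$. So at most $k$ of its eigenvalues exceed 1, and by (18) none exceeds 3. We obtain
$$\operatorname{tr}Z_1\le d+2k\le1.1d,\qquad z_3\ge\frac d{100},\qquad x_3\le\frac{3200}d .$$

The duality gap equals $2n+30k\ge5.5d-26$. On the other hand,
$$X\bullet Z=S\bullet(Z_1+Z_2)+(1+x_3)\operatorname{tr}Z_1+x_3z_3+x_4z_4\le3\operatorname{tr}S+1.1d+3584 .$$
Comparing the two gives $3x_4\ge0.05d-3610$. For our range of $d$, this implies $x_4\ge d/100$, and so $z_4\le3200/d$. Thus
$$x_3+z_4\le\frac{6400}d\quad\text{at every $W$-center.} \tag{19}$$

Since $6400/d<1/100$, relations (17) and (19) prove the assertion on the convex hull. They also give $r_\nu(X,Z)\ge d/640000\ge n/(2\cdot10^6)$ for every $W$-center and every $\nu$. □

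Let $\Delta(n,\kappa)$ be the supremum of $r(W)$ over all problems of order $n$ satisfying Assumption 1 and all weights with condition number at most $\kappa$. Lemma 2.1 and Theorems 4.1 and 5.1 combine as follows.

**Corollary 5.1.** *If $1\le\kappa\le1+4\cdot10^{-6}$, then for all $n\ge2$,*
$$\sqrt\kappa\le\Delta(n,\kappa)\le1+301(\kappa-1).$$
*If $\kappa\ge4$, then for all even $n\ge2\cdot10^6$,*
$$\frac{n}{2\cdot10^6}\le\Delta(n,\kappa)\le2\kappa^2n .$$

## 6. Problems with few constraints

The problem in Theorem 5.1 has a number of constraints of order $n^2$. We now show that $O(n)$ constraints would not suffice. Let
$$m=\min(\dim\mathcal A,\dim\mathcal A^\perp).$$
By primal-dual symmetry, we may assume $m=\dim\mathcal A$. Normalize the problem, and write $W^2=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n$. No bound on $\epsilon$ is imposed, other than $\epsilon\le\kappa^2$.

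For $X\succ0$ and $Q\in SO(n)$, let $Q^{\mathrm T}XQ=LL^{\mathrm T}$ be the Cholesky factorization, with $L$ lower triangular. Define
$$f_Q(X)=\operatorname{tr}X-n-\sum_{i=1}^n\lambda_i\log L_{ii}^2 .$$
This is Chua's weighted barrier function [3, 4] in the basis $Q$. We recall why it produces $W$-centers.

The sum is a nonnegative combination of the logarithms of the leading principal minors of $Q^{\mathrm T}XQ$, so $f_Q$ is convex. Since $\operatorname{tr}X=\|L\|_F^2$, its sublevel sets are compact subsets of the open cone. Its gradient is $I-Z$, where
$$Z=QL^{-\mathrm T}W^2L^{-1}Q^{\mathrm T}. \tag{20}$$
A minimizer $X$ over $I+\mathcal A$ therefore exists and has $Z\in I+\mathcal A^\perp$. As $XZ$ is similar to $W^2$, the pair $(X,Z)$ is a $W$-center.

Let $\hat X$ be obtained from $X$ by replacing the eigenvalues above $2\kappa^2$ by $2\kappa^2$. Put
$$\Theta(X)=\|\hat X-I\|_F^2+\operatorname{tr}(X-\hat X),\qquad \gamma=\frac1{8\kappa^6}.$$

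**Lemma 6.1.** *For all $X\succ0$ and $Q\in SO(n)$,*
$$f_Q(X)\ge\gamma\,\Theta(X)-M\bullet(\hat X-I).$$

**Proof:** Let $Y=Q^{\mathrm T}\hat XQ$, with Cholesky factor $\hat L$. Then
$$f_Q(\hat X)+M\bullet(\hat X-I)=\sum_i\lambda_i\big(Y_{ii}-1-\log\hat L_{ii}^2\big).$$
Each term is nonnegative, since $Y_{ii}\ge\hat L_{ii}^2$. The sum is thus at least
$$\kappa^{-2}\big(\operatorname{tr}\hat X-n-\log\det\hat X\big)\ge\gamma\|\hat X-I\|_F^2 .$$
Here we used $t-1-\log t\ge(t-1)^2/(8\kappa^4)$ for $0<t\le2\kappa^2$.

The pivots $L_{ii}^2$ are Schur complements, and hence monotone in $X$. Therefore
$$\sum_i\lambda_i\log\frac{L_{ii}^2}{\hat L_{ii}^2}\le\kappa^2\log\frac{\det X}{\det\hat X}\le\frac12\operatorname{tr}(X-\hat X).$$
This gives $f_Q(X)-f_Q(\hat X)\ge\frac12\operatorname{tr}(X-\hat X)$. Adding the two estimates proves the lemma. □

**Theorem 6.1.** *Under Assumption 1, every $W\succ0$ has a $W$-center with*
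$$r_\mu(X,Z)\le C(\kappa)\Big(1+\frac mn\Big)\log\Big(2+\frac mn\Big),$$
*where $C(\kappa)$ depends only on the condition number of $W$.*

**Proof:** For $R\ge1$, let
$$\mathcal K=\{\hat X-I\mid X\in I+\mathcal A,\ X\succ0,\ \Theta(X)\le R^2\}.$$
This set contains zero and lies in the Frobenius ball of radius $R$. The matrices $X$ in its definition satisfy $\|X-I\|_F\le R+R^2\le2R^2$. By (1), $\mathcal K$ is thus a 1-Lipschitz image of a subset of an $m$-dimensional ball of radius $2R^2$. Its covering number at scale $\delta\le R$ is therefore at most $(5R^2/\delta)^m$.

We use Dudley's inequality [13, Theorem 8.1.3]. It applies to a centered process whose increments have subgaussian norm at most $b$ times the distance. The expected supremum is then at most an absolute constant times
$$b\int_0^\infty\sqrt{\log\mathcal N(\delta)}\,d\delta,$$
where $\mathcal N$ is the covering number. By (5), the process $A\mapsto M\bullet A$ qualifies with $b=O(\kappa^2/\sqrt n)$. Hence, for an absolute constant $C_0$,
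$$\mathbb E\sup_{A\in\mathcal K}M\bullet A\le C_0\kappa^2R\sqrt{\frac mn\log(2R)} .$$
Take $R^2=c\,(1+m/n)\log(2+m/n)$, with $c$ sufficiently large in terms of $\kappa$. The right side is then less than $\gamma R^2$. Fix a $Q$ for which the supremum is less than $\gamma R^2$.

Let $X$ minimize $f_Q$ over $I+\mathcal A$. Since $f_Q(I)=0$, convexity gives $f_Q\le0$ on the segment from $I$ to $X$. By Lemma 6.1, this segment contains no point with $\Theta=R^2$. As $\Theta$ is continuous and $\Theta(I)=0$, we conclude that $\Theta(X)<R^2$. Consequently
$$\|X\|\le2\kappa^2+R^2,\qquad f_Q(X)\ge-\gamma R^2,$$
where the second inequality again uses Lemma 6.1.

To bound $X^{-1}$, let $a_i$ be the squared norm of row $i$ of $L^{-1}$. Then $a_i\ge L_{ii}^{-2}$ and $\sum_i a_i=\operatorname{tr}X^{-1}$. By (20), $\operatorname{tr}Z=\sum_i\lambda_ia_i$. Using (3) and $\sum_i\lambda_i=n$, we obtain
$$\begin{aligned}-f_Q(X)&=\sum_i\lambda_i\big(a_i-1+\log L_{ii}^2\big)\\ &\ge\kappa^{-2}\big(\operatorname{tr}X^{-1}-n-\log\det X^{-1}\big)\ge\kappa^{-2}\big(\tfrac12\|X^{-1}\|-1\big).\end{aligned}$$
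Thus $\|X^{-1}\|\le2+R^2$. Finally, (4) gives $r_\mu(X,Z)\le\kappa^2(2\kappa^2+R^2)$. □

In particular, for max-cut relaxations and other problems with $O(n)$ constraints, $r(W)$ is bounded independently of $n$ for every fixed $\kappa$.

## 7. Discussion

Theorem 4.1 depends on the freedom that the definition of Sturm and Zhang leaves. It has no counterpart for the Monteiro-Pang centers [10]. Indeed, the diagonal pair in Example 2.1 solves $XZ+ZX=2W^2$ for a diagonal $W$, and the solution of this equation is unique. That center is a factor of order $n$ away from the central path for any fixed $\eta>0$.

The proofs use the full cone of order $n$. When the data are block diagonal, the centers that we construct may have nonzero entries outside the blocks. In particular, we make no claim about linear programs in which the weights may only be permuted. Also, the matrix $B$ in Lemma 4.1 comes from Brouwer's theorem, and we have not analyzed the cost of computing a center that satisfies (15).

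Two quantitative questions remain. Let $\kappa^*$ be the supremum of those $\kappa$ for which $\Delta(n,\kappa)$ is bounded in $n$. Corollary 5.1 shows that
$$1+4\cdot10^{-6}\le\kappa^*\le4 .$$
We have not tried to optimize these constants, and the value of $\kappa^*$ is open. Secondly, Theorem 5.1 shows that the bound of Theorem 6.1 is sharp up to the logarithm when $\kappa=4$ and $m$ is of order $n^2$. We do not know the correct order for $n\ll m\ll n^2$.

## References

[1] Akbas, E. and Sra, S., "A proof of the matrix Spencer conjecture," arXiv:2608.28816, 2026.

[2] Anand, E. and Chen, P., "The Komlós problem in matrix-multiplication time," arXiv:2610.20995, 2026.

[3] Chua, C.B., "A new notion of weighted centers for semidefinite programming," *SIAM Journal on Optimization* 16 (2006) 1092-1109.

[4] Chua, C.B., "Target following algorithms for semidefinite programming," Research Report CORR 2006-10, University of Waterloo, 2006.

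[5] Jansen, B., Roos, C., Terlaky, T. and Vial, J.-Ph., "Primal-dual target-following algorithms for linear programming," *Annals of Operations Research* 62 (1996) 197-232.

[6] Kojima, M., Shindoh, S. and Hara, S., "Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices," *SIAM Journal on Optimization* 7 (1997) 86-125.

[7] Meckes, E.S., *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, Cambridge, 2019.

[8] Milman, V.D. and Schechtman, G., *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Mathematics 1200, Springer-Verlag, Berlin, 1986.

[9] Mohammad-Nezhad, A., Sampourmahani, P. and Terlaky, T., "Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization," arXiv:2611.07080, 2026.

[10] Monteiro, R.D.C. and Pang, J.-S., "On two interior point mappings for nonlinear semidefinite complementarity problems," *Mathematics of Operations Research* 23 (1998) 39-60.

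[11] Nesterov, Y. and Nemirovsky, A., *Interior Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[12] Sturm, J.F. and Zhang, S., "On weighted centers for semidefinite programming," Report EI 9636/A, Econometric Institute, Erasmus University Rotterdam, 1996, revised August 1998.

[13] Vershynin, R., *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.
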